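# Stability and Horizon-Independent Sparsity of $\ell^0$ Packetized Predictive Control for Single-Input Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a reachable single-input linear plant that receives packets of $N$ tentative inputs over an erasure channel. The packets solve the $\ell^2$-constrained $\ell^0$ optimization of Nagahara, Quevedo and Østergaard, who proved asymptotic stability for a small tolerance in the constraint and left the sparsity of the solutions open. For undisturbed plants and at most $N-1$ consecutive dropouts, we show that the tolerance may be $\theta$ times the state weight for every $\theta\in(0,1)$, and in general for no larger $\theta$. The closed-loop cost is then at most $1/(1-\theta)$ times the optimum. Our main contribution is a bound on the number of nonzero entries per packet. It is logarithmic in $1/\theta$, does not depend on $N$, and involves the plant only through two scalars obtained from the Riccati equation. Its leading term is optimal in the worst case, and a linear packet law with a fixed support meets it. The bound also holds for $N=\infty$, where no restriction on dropouts is needed after the first reception.

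## I. Introduction

When control inputs travel over an unreliable link, the actuator must be able to act while no data arrive. Packetized predictive control (PPC) provides for this by sending a plan of $N$ future inputs, which the actuator follows until a newer plan is received [1]. Longer outages call for longer plans. To keep the packets small, Nagahara, Quevedo and Østergaard [2] proposed to send the sparsest plan whose quadratic cost exceeds the optimum by at most a tolerance $x^\top\mathcal Ex$.

Theorem 14 of [2] gives asymptotic stability when dropouts are bounded and $\mathcal E$ is small enough. Barforooshan, Nagahara and Østergaard extended the analysis to delays [3] and to bounded disturbances [4]. These stability results do not show that the packets are sparse, and [2] names analytical sparsity bounds as a topic for future work.

The present note supplies such a bound, together with a sharp stability condition. Let $Q$ be the state weight, and let $P$ and $K$ be the Riccati solution and the optimal gain for the plant $(A,B)$. Put $\rho=1-\lambda_{\min}(QP^{-1})$ and $\gamma=(B^\top PB)KP^{-1}K^\top$. In the setting of [2], we prove stability whenever $0<\mathcal E<Q$. For $\mathcal E=\theta Q$ with $0<\theta<1$, and $\rho,\gamma>0$, every optimal packet has at most

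$$
\left\lceil\frac{\ln X+\ln\ln X+O(1)}{\ln(1/\rho)}\right\rceil,\qquad X\triangleq\frac{\gamma}{\theta(1-\rho)^2},
$$

nonzero entries. Here $O(1)$ is an absolute constant for $X\ge3$. The horizon does not appear, and the state dimension enters only through $\rho$ and $\gamma$. For all values of $\rho,\gamma,\theta$, some plant needs $\ln X/\ln(1/\rho)$ entries at long horizons.

Control with few nonzero inputs has been studied from several other directions; see [5] for a survey. Gao and Li [6] solve the cardinality-constrained quadratic problem by branch and bound. Nishida and Okano [7] compare a greedy schedule with the best schedule of the same size. Siami, Olshevsky and Jadbabaie [8] approximate the controllability Gramian by sparse schedules, which takes at least as many actuations as there are states. Oishi, Iwata and Nagahara [9] show that $\ell^1$-optimal inputs vanish after a finite time, and their estimate of that time depends on the initial state and the unstable dimension. We know of no earlier bound on the number of inputs needed for near-optimal quadratic cost that is free of both horizon and dimension.

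Our stability argument is a short relaxed dynamic programming estimate, in the manner of [10], [11]. For sparsity we choose the support at random by volume sampling [12], and use a known error estimate [13] and a known derandomization [14], [15]. The new step is Lemma 5. It uses time invariance to control the normalizing constants of the sampling law, uniformly in the horizon.

Section II describes the networked loop, and Section III recalls the packet design of [2]. Section IV proves the main result, Theorem 8. Section V studies its tightness, and Section VI concludes.

*Notation.* We write $\|x\|_P^2=x^\top Px$, and $\|u\|_0$ counts the nonzero entries of $u$. The Euclidean and spectral norms are both denoted by $\|\cdot\|_2$. Matrix inequalities refer to the semidefinite order. The matrix $C_S$ consists of the columns of $C$ indexed by $S$, and $\operatorname{ran}C_S$ is their span. For a square matrix $M$, $e_j(M)$ is the sum of its principal minors of order $j$, with $e_0=1$. This is also the $j$-th elementary symmetric function of its eigenvalues.

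## II. Packetized Predictive Networked Control

The plant is

$$
x(k+1)=Ax(k)+Bu(k),\qquad x(k)\in\mathbb R^n,\quad u(k)\in\mathbb R, \tag{1}
$$

with $(A,B)$ reachable. At each time $k$, the controller computes a packet $u=(u_0,\dots,u_{N-1})$ from $x(k)$ and transmits it. Let $0=k_0<k_1<\cdots$ be the instants at which packets arrive, so that time is counted from the first reception. If $k_j$ is the latest such instant up to time $k$, the actuator applies $u(k)=u_{k-k_j}(x(k_j))$.

We also allow $N=\infty$. An infinite packet with finite support is still a finite list of values and positions.

**Assumption 1 (Packet-dropouts).** If $N$ is finite, at most $N-1$ consecutive packets are lost. If $N=\infty$, the losses after time $0$ are arbitrary.

## III. Design of Sparse Control Packets

For a state $x$ and a packet $u$, define the predictions $x_0=x$ and $x_{i+1}=Ax_i+Bu_i$. The design in [2] is

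$$
u(x)\in\operatorname*{arg\,min}_{u\in\mathcal U_N(x)}\|u\|_0,\qquad
\mathcal U_N(x)\triangleq\Big\{u\in\mathbb R^N:\|x_N\|_P^2+\sum_{i=1}^{N-1}\|x_i\|_Q^2\le\|x\|_W^2\Big\}. \tag{2}
$$

We let $\mathcal U_\infty(x)$ consist of the sequences whose first $N$ entries lie in $\mathcal U_N(x)$ for every finite $N$.

As in [2], we take $Q>0$, let $P>0$ solve

$$
P=A^\top PA-A^\top PB(B^\top PB)^{-1}B^\top PA+Q, \tag{3}
$$

and set $W=P-Q+\mathcal E$ with a tolerance $\mathcal E>0$. Define

$$
b\triangleq B^\top PB,\quad K\triangleq-b^{-1}B^\top PA,\quad F\triangleq A+BK,\quad
\rho\triangleq1-\lambda_{\min}(QP^{-1}),\quad\gamma\triangleq bKP^{-1}K^\top .
$$

Completing the square in (3) gives, for all $x\in\mathbb R^n$ and $u\in\mathbb R$,

$$
\|Ax+Bu\|_P^2+\|x\|_Q^2=\|x\|_P^2+b(u-Kx)^2. \tag{4}
$$

Hence $F^\top PF=P-Q\le\rho P$ and $(1-\rho)P\le Q\le P$, with $0\le\rho<1$. By the Cauchy–Schwarz inequality,

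$$
b(KF^ix)^2\le\gamma\rho^i\|x\|_P^2,\qquad i\ge0. \tag{5}
$$

Summing (4) also shows that the least possible value of $\sum_{k\ge0}\|x(k)\|_Q^2$ is $\|x(0)\|_P^2$. In particular, $P$ is unique.

The result to be improved is [2, Theorem 14]. For finite $N$ and under Assumption 1, it states that $x(k)\to0$ if

$$
0<\mathcal E<\frac{(1-\rho)P}{c_1(1+\rho+\dots+\rho^{N-1})}. \tag{6}
$$

Here $c_1$ is the largest ratio of $\|x_i\|_P^2$ to the left side of the constraint in (2), taken over $1\le i\le N$ and $u\ne0$, with $x=0$.

## IV. Stability and Sparsity Analysis of Sparse PPC Loops

### A. Stability Analysis of $\ell^0$ PPC

We first express feasibility through the deviations $w_i\triangleq u_i-Kx_i$ from the optimal feedback. Since $x_{i+1}=Fx_i+Bw_i$, we have

$$
u_i=KF^ix+w_i+\sum_{l=0}^{i-1}KF^{i-1-l}B\,w_l. \tag{7}
$$

**Lemma 2 (Feasible packets).** *For $1\le N\le\infty$, a packet belongs to $\mathcal U_N(x)$ if and only if*

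$$
b\sum_{i<N}w_i^2\le\|x\|_{\mathcal E}^2. \tag{8}
$$

*Every such packet satisfies*

$$
|u_i-KF^ix|^2\le\frac1b\Big(1+\frac{\gamma}{1-\rho}\Big)\|x\|_{\mathcal E}^2,\qquad i<N. \tag{9}
$$

*Proof.* Summing (4) along the predictions gives

$$
\|x_i\|_P^2+\sum_{l=0}^{i-1}\|x_l\|_Q^2=\|x\|_P^2+b\sum_{l=0}^{i-1}w_l^2. \tag{10}
$$

With $i=N$, this proves the equivalence for finite $N$, and hence for $N=\infty$. Taking $x=B$ in (5) gives $(KF^jB)^2\le\gamma\rho^j$. Now (9) follows from (7), (8) and the Cauchy–Schwarz inequality. ∎

Thus a packet has one budget for all of its deviations. The stage cost at the instant of reception is enough to pay for that budget.

**Lemma 3 (Contractions).** *Let $0<\mathcal E\le\theta Q$ with $\theta<1$. Suppose that Assumption 1 holds and that all packets are feasible. Let $\nu(k)$ be the number of receptions before time $k$, and put $\bar\rho\triangleq1-(1-\theta)(1-\rho)<1$. Then*

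$$
\|x(k)\|_P^2\le\bar\rho^{\,\nu(k)}\|x(0)\|_P^2,\qquad
\sum_{k=0}^\infty\|x(k)\|_Q^2\le\frac{\|x(0)\|_P^2}{1-\theta}. \tag{11}
$$

*Proof.* By (8) and (10), every integer $i$ with $1\le i\le N$ satisfies

$$
\|x_i\|_P^2\le\|x\|_P^2-(1-\theta)\|x\|_Q^2\le\bar\rho\|x\|_P^2 .
$$

The plant follows the predictions from one reception to the next, so the first bound follows by induction.

Next, sum (4) over $0\le k<T$ and apply (8) to each received packet. This gives

$$
\sum_{k<T}\|x(k)\|_Q^2\le\|x(0)\|_P^2+\theta\sum_{k_j<T}\|x(k_j)\|_Q^2 .
$$

The sum on the right is at most the sum on the left. Rearranging and letting $T\to\infty$ gives the second bound. ∎

### B. Sparsity Analysis of $\ell^0$ PPC

We now look for one small support that serves every state. Fix a finite $N$ and $q\in(0,1)$, and index rows and columns by $0,\dots,N-1$.

Let $D_N$ be the lower triangular matrix with unit diagonal and entries $-KA^{i-j-1}B$ for $i>j$. Put $y(x)\triangleq(KA^ix)_{i<N}$. The vector of deviations is then

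$$
w=D_Nu-y(x). \tag{12}
$$

Define

$$
C_N\triangleq D_N\operatorname{diag}(1,q^{1/2},\dots,q^{(N-1)/2}),\qquad
\xi(x)\triangleq(q^{-i/2}KF^ix)_{i<N}.
$$

The packet $u_i=KF^ix$ has $w=0$. Therefore $y(x)=C_N\xi(x)$.

For $S\subseteq\{0,\dots,N-1\}$, let

$$
v_N(S)\triangleq\det\big((C_N)_S^\top(C_N)_S\big),\qquad
Z_{N,s}\triangleq\sum_{|S|=s}v_N(S),
$$

with $v_N(\emptyset)=1$. All $v_N(S)$ are positive, because $C_N$ is invertible. Also let

$$
\delta(S,x)\triangleq\operatorname{dist}^2\big(y(x),\operatorname{ran}(C_N)_S\big).
$$

Scaling columns does not change their span. So, by (12), $\delta(S,x)$ is the least value of $\|w\|_2^2$ over packets supported in $S$. The minimizing packet is linear in $x$, and $\delta(S,\cdot)$ is a nonnegative quadratic form.

Volume sampling selects a set $S$ of size $s$ with probability $v_N(S)/Z_{N,s}$. The next lemma is a finite-dimensional form of the error estimate in [13]. We include a proof for completeness.

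**Lemma 4 (Volume sampling).** *For $0\le s<N$ and every $x$,*

$$
\sum_{|S|=s}v_N(S)\,\delta(S,x)\le Z_{N,s+1}\|\xi(x)\|_2^2 .
$$

*Proof.* Let $C$ be any real matrix and $y$ any vector of matching size. Appending $y$ to $C_S$ multiplies the Gram determinant by $\operatorname{dist}^2(y,\operatorname{ran}C_S)$. Moreover,

$$
\sum_{|S|=j}\det(C_S^\top C_S)=e_j(C^\top C)=e_j(CC^\top).
$$

Apply this with $j=s+1$ to $[C\ \ y]$ and to $C$, and subtract. We obtain

$$
\sum_{|S|=s}\det(C_S^\top C_S)\operatorname{dist}^2(y,\operatorname{ran}C_S)
=e_{s+1}(CC^\top+yy^\top)-e_{s+1}(CC^\top). \tag{13}
$$

Now take $C=C_N$ and $y=C_N\xi(x)$. In a basis of left singular vectors, $CC^\top=\operatorname{diag}(\lambda_i)$ and $y_i=\sqrt{\lambda_i}\,\zeta_i$, where $\|\zeta\|_2=\|\xi(x)\|_2$. The principal minor of $CC^\top+yy^\top$ on an index set $R$ equals

$$
\Big(\prod_{i\in R}\lambda_i\Big)\Big(1+\sum_{i\in R}\zeta_i^2\Big).
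$$

The right side of (13) is therefore at most $e_{s+1}(CC^\top)\|\zeta\|_2^2=Z_{N,s+1}\|\xi(x)\|_2^2$. ∎

It remains to bound $Z_{N,s+1}/Z_{N,s}$. For an unstable plant, both terms can grow exponentially with $N$. To control their ratio, we use the fact that a unit input at time $0$ acts afterwards like the initial state $B$.

**Lemma 5 (Shift inequality).** *For $0\le s<N$,*

$$
\big(q^{-s}-q-\|\xi(B)\|_2^2\big)\,Z_{N,s+1}\le Z_{N,s}.
$$

*Proof.* The matrix $C_{N+1}$ can be partitioned in two ways:

$$
C_{N+1}=\begin{bmatrix}C_N&0\\ *&*\end{bmatrix}
=\begin{bmatrix}1&0\\-y(B)&\sqrt q\,C_N\end{bmatrix}.
$$

Let $S\subseteq\{0,\dots,N-1\}$. By the first partition, passing from $N$ to $N+1$ adds a positive semidefinite matrix to the Gram matrix of the columns in $S$. Thus $v_N(S)\le v_{N+1}(S)$, and

$$
Z_{N,s+1}\le Z_{N+1,s+1}. \tag{14}
$$

Write $S+1=\{i+1:i\in S\}$. By the second partition, the squared distance from column $0$ of $C_{N+1}$ to the span of the columns in $S+1$ is $1+\delta(S,B)$. It also gives

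$$
v_{N+1}(S+1)=q^{|S|}v_N(S),
$$

and hence

$$
v_{N+1}\big(\{0\}\cup(S+1)\big)=q^{|S|}v_N(S)\big(1+\delta(S,B)\big).
$$

Split the sum defining $Z_{N+1,s+1}$ according to whether the set contains $0$. Using Lemma 4 with $x=B$, we find

$$
\begin{aligned}
Z_{N+1,s+1}&=q^{s+1}Z_{N,s+1}+q^s\sum_{|S|=s}v_N(S)\big(1+\delta(S,B)\big)\\
&\le q^{s+1}Z_{N,s+1}+q^sZ_{N,s}+q^s\|\xi(B)\|_2^2\,Z_{N,s+1}.
\end{aligned}
$$

Combine this with (14) and divide by $q^s$. ∎

The two lemmas yield a support whose size is governed by

$$
\alpha(q)\triangleq b\sum_{i=0}^\infty q^{-i}\|KF^i\mathcal E^{-1/2}\|_2^2 .
$$

This quantity does not depend on $N$. By (5), it is finite for $q>\rho$.

**Lemma 6 (Fixed support).** *Let $0<\mathcal E\le P$. Let $q\in(0,1)$ satisfy $\alpha(q)<\infty$, and put*

$$
s\triangleq\left\lceil\frac{\ln(1+2\alpha(q))}{\ln(1/q)}\right\rceil. \tag{15}
$$

*For each $1\le N\le\infty$, there is an $N\times n$ matrix $L_N$ with at most $s$ nonzero rows such that $L_Nx\in\mathcal U_N(x)$ for all $x$.*

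*Proof.* If $N\le s$, take the rows $KF^i$.

Suppose that $s<N<\infty$, and write $\alpha=\alpha(q)$. Let $g_1,\dots,g_n$ be the columns of $\mathcal E^{-1/2}$. The definition of $\alpha$ and the bound $\|B\|_{\mathcal E}^2\le b$ give

$$
b\sum_{j=1}^n\|\xi(g_j)\|_2^2\le\alpha,\qquad
\|\xi(B)\|_2^2\le\frac{\alpha}{b}\|B\|_{\mathcal E}^2\le\alpha .
$$

Since $q^{-s}\ge1+2\alpha$, Lemma 5 yields $\alpha Z_{N,s+1}\le Z_{N,s}$. Set

$$
\tau(S)\triangleq b\sum_{j=1}^n\delta(S,g_j).
$$

By Lemma 4, its mean under volume sampling satisfies

$$
\mathbb E\,\tau(S)\le\alpha\,\frac{Z_{N,s+1}}{Z_{N,s}}\le1. \tag{16}
$$

Choose a set $S$ of size $s$ with $\tau(S)\le1$. The nonnegative quadratic form $z\mapsto b\,\delta(S,\mathcal E^{-1/2}z)$ has trace $\tau(S)$, so its largest eigenvalue is at most one. Therefore $b\,\delta(S,x)\le\|x\|_{\mathcal E}^2$ for all $x$. By Lemma 2, the least-squares packet supported in $S$ is feasible. It defines $L_N$.

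Finally, consider $N=\infty$. By (5) and (9), the rows of the matrices $L_N$ are bounded uniformly in $N$. A diagonal subsequence thus converges row by row to a matrix $L_\infty$. This limit has at most $s$ nonzero rows, since any $s+1$ nonzero rows would also be nonzero in some $L_N$. Each partial sum in (8) involves finitely many rows, so the inequality passes to the limit. ∎

For finite $N$, the support can be found by the method of conditional expectations, as in [14], [15].

**Lemma 7 (Computation).** *For finite $N$, a matrix $L_N$ as in Lemma 6 can be computed from $A,B,P,\mathcal E^{-1/2},q,s$ with a number of arithmetic operations polynomial in $n$ and $N$.*

*Proof.* We may assume $s<N$. For $|R|\le s$, let $\psi(R)\triangleq\mathbb E[\tau(S)\mid S\supseteq R]$. If $|R|<s$, then $\psi(R)$ is a convex combination of the numbers $\psi(R\cup\{i\})$ with $i\notin R$. Start from $R=\emptyset$ and repeatedly add an index that minimizes $\psi$. By (16), after $s$ steps we reach a set with $\tau\le1$.

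To evaluate $\psi(R)$, let $\Pi$ be the orthogonal projector onto the orthogonal complement of $\operatorname{ran}(C_N)_R$. For $S\supseteq R$, the ratio $v_N(S)/v_N(R)$ is the Gram determinant of $(\Pi C_N)_{S\setminus R}$. Likewise, $\delta(S,x)$ is the squared distance from $\Pi y(x)$ to the span of those columns. Put $M=\Pi C_NC_N^\top\Pi$, $z_j=\Pi y(g_j)$ and $t=s-|R|$. Then (13) gives

$$
\psi(R)=\frac{b}{e_t(M)}\sum_{j=1}^n\big[e_{t+1}(M+z_jz_j^\top)-e_{t+1}(M)\big].
$$

Up to sign, these terms are coefficients of characteristic polynomials of $N\times N$ matrices, which take polynomially many operations to compute. At most $sN$ evaluations of $\psi$ are needed, followed by one least-squares problem. ∎

### C. Design Procedure

We can now state the main result.

**Theorem 8 (Stability and sparsity of $\ell^0$ PPC).** *Consider the plant (1) with a horizon $1\le N\le\infty$, and choose the parameters as follows.*

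1. *Take any $Q>0$ and solve (3) for $P>0$.*
2. *Take any $\theta\in(0,1)$ and any $\mathcal E$ with $0<\mathcal E\le\theta Q$.*
3. *Set $W=P-Q+\mathcal E$.*
4. *Take any $q\in(0,1)$ with $\alpha(q)<\infty$, and define $s$ by (15).*

*Then the following statements hold.*

*(a) Under Assumption 1, every choice of feasible packets, and in particular every choice of minimizers of (2), satisfies (11). The loop is asymptotically stable, and exponentially stable if $N$ is finite.*

*(b) For every $x$, every minimizer of (2) has at most $s$ nonzero entries.*

*(c) There is a feasible linear packet law $x\mapsto L_Nx$ whose packets are all supported in one set of at most $s$ positions. For finite $N$, it can be computed off-line with polynomially many arithmetic operations.*

*(d) If $\mathcal E=\theta Q$ and $\rho,\gamma>0$, then $q$ can be chosen so that*

$$
s\le\left\lceil\frac{\Lambda+\ln(1+\Lambda)+2}{\ln(1/\rho)}\right\rceil,\qquad
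\Lambda\triangleq\ln(1+2X),\quad X=\frac{\gamma}{\theta(1-\rho)^2}. \tag{17}
$$

*Proof.* Lemma 3 gives (11). Its first bound implies Lyapunov stability, and its second implies $x(k)\to0$. For finite $N$ we have $\nu(k)\ge k/N$, so the decay is exponential. This proves (a). Since $\mathcal E\le Q\le P$, parts (b) and (c) follow from Lemmas 6 and 7.

For (d), put $\epsilon=1/(1+\Lambda)$ and $q=\rho^{1-\epsilon}$. We use (5), the bound $\mathcal E\ge\theta(1-\rho)P$, and Bernoulli's inequality $1-\rho^\epsilon\ge\epsilon(1-\rho)$. They give

$$
\alpha(q)\le\frac{\gamma}{\theta(1-\rho)}\sum_{i\ge0}\rho^{\epsilon i}\le\frac X\epsilon .
$$

Hence $\ln(1+2\alpha(q))\le\Lambda+\ln(1+\Lambda)$, and

$$
\frac{\ln(1+2\alpha(q))}{\ln(1/q)}
\le\frac{(1+1/\Lambda)\big(\Lambda+\ln(1+\Lambda)\big)}{\ln(1/\rho)}
\le\frac{\Lambda+\ln(1+\Lambda)+2}{\ln(1/\rho)}.
$$

Taking ceilings proves (17). ∎

In summary, once $N$ exceeds $s$, the horizon can be lengthened freely while each packet still carries at most $s$ values. With the law in (c), the controller solves no on-line optimization and need not transmit the positions of these values.

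**Remark 9.** The packet $u=(0,\dots,0,1)$ shows that $c_1\ge1$. Since $(1-\rho)P\le Q$, condition (6) implies

$$
\mathcal E<\frac{Q}{1+\rho+\dots+\rho^{N-1}}.
$$

Theorem 8 therefore covers every design allowed by [2, Theorem 14], even after its tolerance is multiplied by $1+\rho+\dots+\rho^{N-1}$. The condition of [4, Theorem 1], which was derived for bounded disturbances, is $\lambda_{\max}(\mathcal E)<(1-\sqrt\rho)^4\lambda_{\min}(P)/c_1$. It implies $\mathcal E<(1-\sqrt\rho)^3Q$.

The factor $1/(1-\theta)$ persists under white noise. Add to (1) a disturbance $\eta(k)$ that is independent over time, with mean zero and covariance $\Sigma$. Fix $x(0)$ and the dropout sequence, and let

$$
J_T\triangleq\mathbb E\Big[\|x(T)\|_P^2+\sum_{k<T}\|x(k)\|_Q^2\Big].
$$

Let $J_T^\star$ be its minimum over square-integrable inputs $u(k)$ that depend only on the disturbances preceding the latest reception. These disturbances determine everything that the channel can have delivered. The proof below uses the usual separation argument for such problems; compare [16].

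**Corollary 10 (Disturbances).** *Under Assumption 1, the packet law in Theorem 8(c) satisfies $J_T\le J_T^\star/(1-\theta)$ for every $T$.*

*Proof.* Let $k_j$ be the latest reception up to time $k$. Put

$$
\tilde x(k)=\sum_{l=k_j}^{k-1}A^{k-1-l}\eta(l),\qquad \hat x(k)=x(k)-\tilde x(k).
$$

For any admissible input, $\tilde x(k)$ has mean zero and is independent of $(u(k),\hat x(k))$. Taking expectations in (4) and summing gives

$$
J_T=\|x(0)\|_P^2+T\operatorname{tr}(P\Sigma)+b\sum_{k<T}\mathbb E(K\tilde x(k))^2
+b\sum_{k<T}\mathbb E\big(u(k)-K\hat x(k)\big)^2 .
$$

Only the last term depends on the input, and it vanishes for $u(k)=K\hat x(k)$. The other three terms thus add up to $J_T^\star$.

Under PPC, $\hat x(k)$ is the prediction made at time $k_j$. By (8), the last term is at most $\theta\sum_{k_j<T}\mathbb E\|x(k_j)\|_Q^2\le\theta J_T$. ∎

## V. Tightness Study

We return to the undisturbed plant and take $\mathcal E=\theta Q$ throughout. First, the range of $\theta$ cannot be enlarged.

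**Proposition 11 (Tolerance).** *Let $\theta\ge1$, let $N$ be arbitrary, and suppose that no packet is lost. For every plant, some choice of feasible packets keeps $\|x(k)\|_P$ constant. For $A=B=Q=1$, some choice of minimizers of (2) does so.*

*Proof.* Take $w_0=\|x\|_Q/\sqrt b$ and $w_i=0$ for $i\ge1$. This packet is feasible by Lemma 2, and (4) gives $\|x_1\|_P=\|x\|_P$.

For $A=B=Q=1$, we have $P=1$ and $W=\theta$. If the zero packet is feasible, it is the minimizer. Otherwise $N\ge2$, and $(0,-x,0,\dots)$ is feasible and hence a minimizer. In both cases $u_0=0$, so the state does not move. ∎

Next we examine the worst-case sparsity

$$
s^\star(\theta)\triangleq\sup_{N<\infty}\ \sup_{x}\ \min_{u\in\mathcal U_N(x)}\|u\|_0 .
$$

Let $\sigma\le\sqrt\rho$ be the spectral radius of the observable part of the pair $(K,F)$. For each fixed plant with $\sigma>0$, the bound (15), optimized over $q$, is asymptotically exact.

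**Proposition 12 (Fixed plants).** *If $\sigma>0$, then*

$$
\lim_{\theta\to0}\frac{s^\star(\theta)}{\ln(1/\theta)}=\frac1{\ln(1/\sigma^2)} .
$$

*Proof.* For $q\in(\sigma^2,1)$, $\alpha(q)$ is a finite constant divided by $\theta$. By Theorem 8(b), the upper limit is at most $1/\ln(1/q)$. Let $q\downarrow\sigma^2$.

For the lower limit, an observable eigenvalue of modulus $\sigma$ gives $\|KF^i\|_2\ge c_2\sigma^i$ for all $i$, with $c_2>0$. Fix $m\ge1$ and let $x$ be a standard Gaussian vector. Each event $|KF^ix|\le\|KF^i\|_2/(2m)$ has probability at most $1/(m\sqrt{2\pi})$. The event $\|x\|_2^2\ge2n$ has probability at most $1/2$. Since $1/\sqrt{2\pi}+1/2<1$, some $x$ satisfies

$$
\|x\|_2^2<2n,\qquad |KF^ix|>\frac{c_2\sigma^m}{2m}\quad(0\le i<m).
$$

By (9), every feasible packet at this state has $|u_i-KF^ix|\le c_3\sqrt\theta$, where $c_3$ does not depend on $m$, $N$ or $\theta$.

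Given $\epsilon\in(0,1)$, take $m=\lfloor(1-\epsilon)\ln(1/\theta)/\ln(1/\sigma^2)\rfloor$ and $N\ge m$. Then $\sigma^m\ge\theta^{(1-\epsilon)/2}$, so $c_2\sigma^m/(2m)>c_3\sqrt\theta$ for small $\theta$. All of $u_0,\dots,u_{m-1}$ are then nonzero, and $s^\star(\theta)\ge m$. Let $\epsilon\downarrow0$. ∎

The remaining two results share a construction. Let $B=[1,0,\dots,0]^\top$. Let $F$ have zero first row and $\|F\|_2<1$, and let $K$ be any row vector. Set

$$
A=F-BK,\qquad Q=I-F^\top F. \tag{18}
$$

Then $B^\top A=-K$ and $A^\top A=F^\top F+K^\top K$. Hence $P=I$ solves (3), with gain $K$, $b=1$, $\rho=\|F\|_2^2$ and $\gamma=\|K\|_2^2$. The pair $(A,B)$ is reachable exactly when $(F,B)$ is.

**Proposition 13 (Worst-case plants).** *For all $\rho,\theta\in(0,1)$ and $\gamma>0$, there are a reachable second-order plant and a weight $Q$, with these values of $\rho$ and $\gamma$, such that*

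$$
s^\star(\theta)\ge\frac{\ln X}{\ln(1/\rho)} .
$$

*Proof.* We may assume $X>1$. Let $t\ge0$ be the largest integer with $X\rho^t>1$, and choose $N$ with $X(\rho^t-\rho^N)>1$. Use (18) with

$$
F=\sqrt\rho\begin{bmatrix}0&0\\ \sin\phi&\cos\phi\end{bmatrix},\qquad K=[0\ \ \sqrt\gamma],
$$

and consider the state $x=[0,1]^\top$.

At $\phi=0$ we have $w_i=u_i-\sqrt\gamma\,\rho^{i/2}$. Every set $S$ of size $t$ therefore satisfies

$$
\delta(S,x)\ge\gamma\,\frac{\rho^t-\rho^N}{1-\rho}>\theta(1-\rho)=\|x\|_{\mathcal E}^2 .
$$

There are finitely many such sets. The quantity $\|x\|_{\mathcal E}^2$ is continuous in $\phi$, and so is $\delta(S,x)$, because $D_N$ is invertible. Hence $\delta(S,x)>\|x\|_{\mathcal E}^2$ persists for small $\phi>0$, where the plant is reachable. It follows that $s^\star(\theta)\ge t+1\ge\ln X/\ln(1/\rho)$. ∎

Thus, as $X\to\infty$, the numerator in (17) is optimal up to an additive term $\ln\ln X+O(1)$. For example, take $\rho=1/2$, $\gamma=4$ and $\theta=0.1$. Then 14 nonzero entries suffice for every plant order and every horizon, and some second-order plant needs at least 8.

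A simpler way to obtain a sparse packet is to act only during an initial time window. The last result shows that such a window may have to be almost quadratically longer than the support given by Theorem 8.

**Proposition 14 (Initial windows).** *Let $\theta=1/2$. For each integer $m\ge2$, there are a reachable plant of order $2m+1$ and a weight $Q$ for which (17) is $O(m\ln m)$, while for all large $N$ no packet in $\mathcal U_N(B)$ is supported in $\{0,\dots,m^2-1\}$.*

*Proof.* Put $\rho=1-1/(2m)$ and $a=\sqrt\rho$, and let $z$ denote the unit delay. The orthogonal system matrix

$$
\begin{bmatrix}a&\sqrt{1-a^2}\\-\sqrt{1-a^2}&a\end{bmatrix}
$$

realizes $(a-z)/(1-az)$. A cascade of $2m$ copies has a realization $(\hat A,\hat B,\hat C,\hat D)$ whose system matrix is again orthogonal. Its order equals the degree of its transfer function, so $(\hat A,\hat B)$ is reachable. Use (18) with

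$$
F=a\begin{bmatrix}0&0\\ \hat B&\hat A\end{bmatrix},\qquad K=a^{1-2m}\,\hat C\,[\hat B\ \ \hat A].
$$

The pair $(F,B)$ is reachable. Since $[\hat B\ \ \hat A]$ has orthonormal rows, we have $\|F\|_2^2=\rho$ and $\gamma\le\rho^{1-2m}<3$. Moreover, $KF^iB=a^{i+1-2m}\hat C\hat A^i\hat B$, and therefore

$$
f(z)\triangleq1+\sum_{i\ge0}KF^iB\,z^{i+1}=\Big(\frac{1-z}{1-\rho z}\Big)^{2m}.
$$

In particular $\gamma>0$. Since $X\le24m^2$ and $\ln(1/\rho)\ge1/(2m)$, the bound (17) is $O(m\ln m)$.

Suppose that, for infinitely many $N$, some packet in $\mathcal U_N(B)$ is supported in $\{0,\dots,m^2-1\}$. By (9), a subsequence of these packets converges to some $u\in\mathcal U_\infty(B)$ supported in the same window. By (8), its deviations satisfy $\sum_iw_i^2\le1/2$.

Put $h(z)=\sum_{i\ge0}h_iz^i\triangleq1+\sum_{i\ge0}w_iz^{i+1}$. With $x=B$, identity (7) reads

$$
1+\sum_{i<m^2}u_iz^{i+1}=f(z)h(z).
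$$

So $h$ is rational, and its only possible finite pole is $z=1$. Its coefficients are square summable, which excludes that pole. Thus $h$ is a polynomial of degree at most $m^2$, with a zero of order at least $2m$ at $1/\rho$. Applying powers of $z\,d/dz$ at this zero gives

$$
\sum_{i=0}^{m^2}h_i\rho^{-i}p(i)=0\quad\text{for every polynomial }p\text{ of degree less than }2m. \tag{19}
$$

Let $T_m$ be the Chebyshev polynomial of degree $m$, and choose

$$
p(t)=\Big(1-\frac t{m^2}\Big)^m\,\frac{1-T_m(1-2t/m^2)}{2t}.
$$

This polynomial has degree $2m-1$, and $p(0)=1$ because $T_m'(1)=m^2$. For $1\le i\le m^2$, we have $|p(i)|\le\exp(-i/m)/i$ and $\rho^{-i}\le\exp(i/m)$. Since $h_0=1$, (19) yields

$$
1\le\sum_{i\ge1}\frac{|h_i|}{i}\le\Big(\frac12\cdot\frac{\pi^2}{6}\Big)^{1/2}<1,
$$

a contradiction. ∎

## VI. Conclusions

For reachable single-input plants and dropouts that satisfy Assumption 1, we have shown that $\ell^0$ PPC is stable whenever $0<\mathcal E<Q$, and that no larger multiple of $Q$ can be allowed in general. We have also bounded the number of nonzero entries per packet independently of the horizon, which answers the sparsity question of [2] for this design. The bound is met by a linear law with a fixed support, and its leading term is optimal in the worst case.

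It remains open whether the term $\ln(1+\Lambda)$ in (17) is needed. For $N=\infty$ we have proved that the sparse linear law exists, but have not given an efficient construction. Quantization, input constraints and the $\ell^1$-$\ell^2$ design of [2] have not been treated.
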